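# Learning the Best Truthful Two-stage Ad Auction Costs $T^{2/3}$ under Per-impression Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage ad auction shortlists $k$ of $n$ advertisers, observes their click-through rates, and displays one ad. Li et al. (KDD 2024) gave a truthful bandit mechanism for this problem with $O(T^{2/3})$ approximation regret and asked whether the exponent can be improved. We study their model, in which utilities count impressions, and let the designer choose the payments. For fixed $k\ge2$ and $n\ge k+2$, we construct an instance set with four bid vectors on which an ex-post truthful oracle is exactly optimal, yet every truthful learner has regret $\Omega(n^{1/3}T^{2/3})$. The bound holds for randomized mechanisms with arbitrary payments, even if misreporting may gain a small constant per round. In one-stage pay-per-click auctions, randomization alone gives regret $\tilde O(\sqrt T)$. A deterministic ex-post truthful mechanism based on impression quotas matches our bound up to a factor $(\log n)^{1/3}$. Finally, we show that every deterministic truthful oracle with ratio $\alpha<1$ on *all* instances can be strictly improved by time-sharing. Against such a ratio, the regret is bounded independently of $T$.

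## KEYWORDS

Mechanism Design, Multi-Armed Bandit, Two-stage Auctions, Regret Lower Bounds

## 1 INTRODUCTION

An advertising platform cannot run its most accurate click-through rate (CTR) model on every ad. It first draws up a shortlist, then predicts CTRs and holds an auction within that list. The shortlist therefore determines both what the platform learns and whom each advertiser competes against.

Li et al. [12] formulated the repeated version of this process as a bandit mechanism design problem. They showed that the welfare-maximizing shortlist can give an advertiser fewer impressions when she raises her bid, which forces linear regret. They then assumed a truthful $\alpha$-approximation oracle for known CTR distributions and obtained $\alpha$-approximation regret $O(kVn^{2/3}T^{2/3})$, where $V$ bounds the bids. They asked for either an $O(\sqrt T)$ mechanism or an $\Omega(T^{2/3})$ lower bound.

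Experience with one-stage auctions suggests that randomization should give $\sqrt T$. The $T^{2/3}$ barrier there [2, 7] comes from computing payments, and randomized payments remove it [1].

We show that two-stage auctions have a different barrier, which no payment rule removes. Suppose that two advertisers tie for a place on the shortlist. If one of them raised her bid, the optimal shortlist would change and she would receive few impressions. Truthfulness then requires giving the place mostly to the other one. In our construction, which of the two must be held back depends on a third party that is clearly suboptimal at the submitted bids. The mechanism has to estimate that party's CTR distribution precisely, although the estimate is useless for welfare at those bids.

Our contributions are as follows. All of them use the per-impression utilities of [12]. The upper bounds choose their own payments and are not claimed to be computationally efficient.

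- **A lower bound.** For $k\ge2$ and $n\ge k+2$, we give an instance set with four bid vectors that has an exactly optimal truthful oracle. On it, even randomized and approximately truthful mechanisms have regret $\Omega(V(n-k-1)^{1/3}T^{2/3}/k)$ for $T\ge n$ (Theorem 1).
- **A matching mechanism.** On any instance set, take any ratio $\alpha$ that a randomized, stochastically truthful mechanism can attain when it *knows* the distributions. A deterministic ex-post truthful mechanism learns that ratio with regret $O(kV(n\log 2n)^{1/3}T^{2/3})$ (Theorem 2).
- **The minimax rate.** For fixed $k\ge 2$, arbitrary CTR distributions and finitely supported priors on values, the minimax regret against the best truthful mechanism is $\tilde\Theta(Vn^{1/3}T^{2/3})$ (Corollary 1).
- **Why the benchmark matters.** If a deterministic truthful oracle has ratio $\alpha<1$ on all instances, a mixture of truthful oracles has a strictly larger ratio (Theorem 3). The $\alpha$-approximation regret is then at most $C(n,\alpha)V$ (Theorem 4).

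The question of [12] thus has two answers. Read literally, with a fixed $\alpha<1$ that an oracle guarantees everywhere, it admits no lower bound that grows with $T$, because that benchmark always has slack. Against the best truthful mechanism, the exponent $2/3$ is optimal.

## 2 MODEL AND PRELIMINARIES

There are $n$ bidders and $T$ rounds. Bidder $i$ has a private value $v_i\in[0,V]$ and submits one bid $b_i\in[0,V]$ at the start. Her CTRs $c_{it}\in[0,1]$ are drawn from an unknown distribution $D_i$, independently across bidders and rounds. We write $D=(D_1,\dots,D_n)$ and call $(c_{it})$ the realization table.

In round $t$ the mechanism chooses a shortlist $K_t$ with $|K_t|\le k$ and observes $c_{it}$ for $i\in K_t$. The member with the largest $b_ic_{it}$ receives the impression, with ties broken by a fixed priority order. Bidder $i$'s utility is $v_iX_i-P_i$, where $X_i$ counts her impressions and $P_i$ is her total payment. As in [12], the reward is

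$$R_D(K,\mathbf b)=\mathbb E_D\Big[\max_{i\in K}b_ic_i\Big],\qquad \mathrm{OPT}_D(\mathbf b)=\max_{|K|\le k}R_D(K,\mathbf b),$$

and the empty shortlist has reward zero. The *gap* of $K$ is $\mathrm{OPT}_D(\mathbf b)-R_D(K,\mathbf b)$. We write $q_i(K,\mathbf b;D)$ for the probability that $i$ wins within $K$. Since $K_t$ is chosen before the CTRs of round $t$ are seen,

$$\mathbb E[X_i]=\sum_t\mathbb E\,q_i(K_t,\mathbf b;D).\tag{1}$$

**Payments.** Li et al. charge the second price within the shortlist. This omits the bid needed to enter the list, so it is generally not truthful when the list depends on the bids. For $k=1$, for example, it charges nothing. We let payments be any function of the bids and observations. Our lower bound covers every payment rule, including theirs.

**Definition 1.** An *instance set* is a product $\mathcal D\times\mathcal B$ of a set of distribution vectors and a set of bid vectors. The *$\alpha$-approximation regret* on $(D,\mathbf b)$ is
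$$Reg^\alpha(T)=\alpha T\cdot\mathrm{OPT}_D(\mathbf b)-\mathbb E\sum_tR_D(K_t,\mathbf b).$$
For $\alpha=1$ we call it the *regret*.

**Definition 2.** A deterministic mechanism is *ex-post truthful* if bidding $v_i$ maximizes $i$'s utility on every table and for all other bids. It is *ex-post individually rational (IR)* if that utility is always non-negative. A possibly randomized mechanism is *stochastically truthful* if bidding $v_i$ maximizes expected utility for every $D$ and all other bids.

It is *$G$-truthful on $\mathcal D\times\mathcal B$* if the following weaker condition holds. For $D\in\mathcal D$ and $\mathbf b,\mathbf b'\in\mathcal B$ that differ only in coordinate $i$, a bidder with value $b_i$ gains at most $G$ in expectation by reporting $b_i'$.

**Definition 3.** An *oracle* is a deterministic map from $(D,\mathbf b)$ to a shortlist $K$. It is *truthful* if some payment rule, depending only on $D$, $\mathbf b$ and $(c_j)_{j\in K}$, makes the one-round auction truthful and IR for every input $D$ and every $\mathbf c\in[0,1]^n$. It is *stable* if its output does not change when a selected bidder raises her bid.

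**Lemma 1 (Myerson [14]).** Fix the other bids.

(a) Let $z<z'$. If neither value gains more than $G$ in expectation by reporting the other, then $\mathbb E X_i(z)-\mathbb E X_i(z')\le 2G/(z'-z)$.

(b) If $X_i$ is non-decreasing in $b_i$, then the payment $b_iX_i(b_i)-\int_0^{b_i}X_i(z)\,dz$ is non-negative, truthful and IR.

Part (a) follows by adding the two incentive inequalities. Part (b) shows that stable oracles are truthful, the principle behind the eligibility mechanisms of Goel et al. [8]. Indeed, a bidder is selected on an upper interval of bids and faces the same competitors throughout it. Her allocation is therefore monotone, and the observed CTRs determine her payment.

## 3 IMPOSSIBILITY RESULT

This section shows that truthful learning is costly even when truthfulness costs nothing for known distributions.

**Theorem 1.** There is an absolute constant $c>0$ such that, for every $k\ge2$ and $n\ge k+2$, some instance set $\mathcal D\times\mathcal B$ with $|\mathcal B|=4$ has both of the following properties.

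1. A truthful oracle returns an optimal shortlist on every instance in the set.
2. For every $T\ge n$, every randomized mechanism that is $(cVT/k)$-truthful on the set has regret at least $cV(n-k-1)^{1/3}T^{2/3}/k$ on one of its instances.

By rescaling bids and payments, we may assume $V=250k$. The bidders are $1$, $2$, $3$, a set $H$ of $n-k-1$ *hidden* bidders, and a set $Z$ of $k-2$ *fillers*. The bids and the base distribution $D^0$ are as follows.

| Bidder | Bid | CTR values | Probabilities |
|---|---|---|---|
| $1$ | $34$ or $z_1=40$ | $1/40,\ 1$ | $2/3,\ 1/3$ |
| $2$ | $34$ or $z_2=50$ | $1/40,\ 1$ | $2/3,\ 1/3$ |
| $3$ | $80$ | $0,\ 1/2,\ 1$ | $5/6,\ 1/12,\ 1/12$ |
| $h\in H$ | $80$ | $1/11,\ 1/2,\ 1$ | $11/12,\ 1/24,\ 1/24$ |
| filler | $250k$ | $0,\ 1$ | $1-1/k,\ 1/k$ |

The set $\mathcal B$ consists of the four resulting bid vectors. At $\mathbf b^0$, bidders $1$ and $2$ both bid $34$. At $\mathbf b^i$, only bidder $i$ bids high. At $\mathbf b^{12}$, both bid high.

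Let $u=(253,-397,144)/240$. For $h\in H$ and $0<\epsilon\le10^{-5}$, obtain $D^{1,h,\epsilon}$ from $D^0$ by adding $\epsilon u$ to the probability vector of $h$, and obtain $D^{2,h,\epsilon}$ by subtracting it. The set $\mathcal D$ consists of $D^0$ and all these perturbations.

**Proposition 1 (Structure of the instances).**

(a) On $(D^0,\mathbf b^0)$, every shortlist $K$ other than $Z\cup\{1,3\}$ and $Z\cup\{2,3\}$ has gap at least $\max\{1,|K\cap H|\}/108$.

(b) On $(D^{i,h,\epsilon},\mathbf b^i)$, every shortlist other than $Z\cup\{i,h\}$ has gap at least $\epsilon/3$.

(c) A stable oracle is optimal on all of $\mathcal D\times\mathcal B$.

*Proof.* First let $k=2$, so that there are no fillers. If bidder $i\in\{1,2\}$ bids $z\in[34,50]$, then under $D^0$,

$$R(\{i,3\})=\frac{7z}{24}+10+\frac{(z-40)^+}{36},\qquad R(\{i,h\})=\frac{11z}{36}+\frac{85}{9}+\frac{(z-40)^+}{72}.$$

If the other one bids $34$, then $R(\{1,2\})=z/3+68/9+z/90$. The table lists $36R$ for all pairs, with the optima in bold.

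| Shortlist | $\mathbf b^0$ | $\mathbf b^1$ | $\mathbf b^2$ |
|---|---|---|---|
| $\{1,3\}$ | **717** | **780** | 717 |
| $\{2,3\}$ | **717** | 717 | **895** |
| $\{1,h\}$ | 714 | **780** | 714 |
| $\{2,h\}$ | 714 | 714 | **895** |
| $\{1,2\}$ | 693.6 | 768 | 892 |
| $\{3,h\}$ | 715 | 715 | 715 |
| $\{h,h'\}$ | 567.5 | 567.5 | 567.5 |
| best singleton | 428.4 | 504 | 630 |

Every nonzero gap is at least $1/18$. A perturbation moves less than $2\epsilon$ of probability mass, so it changes each reward by at most $160\epsilon$. These gaps therefore remain above $1/20$.

At $\mathbf b^i$, the reward of $\{i,h\}$ conditional on $80c_h=y$ is $f_i(y)=\frac23y+\frac13\max\{z_i,y\}$. Summing over $y=80/11,\,40,\,80$ gives

$$\sum_yu_yf_1(y)=-23+24=1,\qquad\sum_yu_yf_2(y)=-23+22=-1.$$

Let $j=3-i$. Under $D^{i,h,\epsilon}$, the pair $\{i,h\}$ is thus optimal at $\mathbf b^i$ by a margin of $\epsilon$. The pair $\{j,3\}$ remains optimal at $\mathbf b^0$ and $\mathbf b^j$.

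For general $k$, let $\rho=(1-1/k)^{k-2}\ge1/3$ be the probability that all fillers have CTR zero. For a set $S$ of non-fillers,
$$R(Z\cup S)=250k(1-\rho)+\rho R(S).$$
So the gaps above are multiplied by $\rho$.

If a shortlist omits $d\ge1$ fillers, its remaining fillers are all zero with probability at least $\rho(1+d/k)$. Its gap is at least $250\rho d-80\ge d$, and it contains at most $d+2\le3d$ hidden bidders. This proves (a) and (b).

For (c), define the oracle on input $D^{i,h,\epsilon}$ and arbitrary bids as follows.

- If $b_i<z_i$, return $Z\cup\{j,3\}$.
- If $b_i\ge z_i$ and $b_j<z_j$, return $Z\cup\{i,h\}$.
- Otherwise, return a fixed shortlist that is optimal at $\mathbf b^{12}$.

Only a raise by $i$ can leave the first case, and only a raise by $j$ can leave the second. In both cases that bidder is not selected. No raise leaves the third case. The oracle is therefore stable, and it is optimal on $\mathcal B$ by the calculations above. On $D^0$, use the same rule with $i=1$ and any $h$. Outside $\mathcal D$, use any stable rule. □

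The next lemma says that a mechanism must either explore the hidden bidders at $\mathbf b^0$ or give up the optimum at a higher bid.

**Lemma 2.** Let a mechanism be $(T/100)$-truthful on $\mathcal D\times\mathcal B$, and let $0<\epsilon\le10^{-5}$. Suppose that its regret on $(D^0,\mathbf b^0)$ is
$$r_0\le10^{-8}\min\{T,|H|/\epsilon^2\}.$$
Then its regret on some $(D^{i,h,\epsilon},\mathbf b^i)$ is at least $\epsilon T/180$.

*Proof.* Let $N_i$ count the rounds with shortlist $Z\cup\{i,3\}$, and let $\tau_h$ count the observations of $h$. On $(D^0,\mathbf b^0)$, Proposition 1(a) gives

$$\mathbb E[N_1+N_2]\ge T-108r_0,\qquad\sum_{h\in H}\mathbb E[\tau_h]\le108r_0.$$

Choose $i$ with $\mathbb E N_i\ge0.49T$ and $h$ with $\mathbb E\tau_h\le108r_0/|H|$. Put $D=D^{i,h,\epsilon}$.

Every atom of $D_h$ has mass at least $1/25$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(D_h^0\,\|\,D_h)\le25\epsilon^2\|u\|_2^2\le110\epsilon^2.$$
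By the chain rule, the transcripts at $\mathbf b^0$ under $D^0$ and $D$, including the random seed, have relative entropy at most $110\epsilon^2\,\mathbb E\tau_h<2\cdot10^{-4}$. By Pinsker's inequality, their total variation distance is below $0.01$. Hence $\mathbb EN_i\ge0.48T$ on $(D,\mathbf b^0)$.

Within $Z\cup\{i,3\}$, bidder $i$ wins whenever bidder $3$ and all fillers have CTR zero. By (1),

$$\mathbb E_D[X_i(\mathbf b^0)]\ge\tfrac56\rho\cdot0.48T=0.4\rho T.\tag{2}$$

Let $r$ be the regret on $(D,\mathbf b^i)$. Within $Z\cup\{i,h\}$, bidder $i$ can win only if $c_i=1$ and all fillers are zero, because $z_i/40<80/11$. By Proposition 1(b), other shortlists are used at most $3r/\epsilon$ times in expectation. Thus

$$\mathbb E_D[X_i(\mathbf b^i)]\le\rho T/3+3r/\epsilon.\tag{3}$$

Since $z_i-34\ge6$, Lemma 1(a) gives $\mathbb E_D[X_i(\mathbf b^0)]-\mathbb E_D[X_i(\mathbf b^i)]\le T/300$. Combining this with (2) and (3),

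$$\frac{3r}{\epsilon}\ge\frac{\rho T}{15}-\frac{T}{300}\ge\frac T{60}.\qquad\square$$

*Proof of Theorem 1.* The first property is Proposition 1(c). For the second, apply Lemma 2 with $\epsilon=10^{-5}(|H|/T)^{1/3}$. Either $r_0>10^{-8}|H|^{1/3}T^{2/3}$, or another instance has regret at least $10^{-5}|H|^{1/3}T^{2/3}/180$. Rescaling by $V/(250k)$ completes the proof. □

The construction also bears on two directions suggested in [12].

**High-probability truthfulness.** Suppose that total payments lie in $[0,VT]$ and each misreport is profitable with probability at most $p$. The mechanism is then $2pVT$-truthful. Theorem 1 therefore applies for all $p\le c/(2k)$, a threshold that does not shrink with $T$.

**Gap-dependent regret.** On the instances where Lemma 2 measures regret, all nonzero gaps are at least $\Delta=\epsilon/3$. At $T=\lceil|H|/\epsilon^3\rceil$, the lemma forces regret $\Omega(|H|/\Delta^2)$. Hence no truthful mechanism has a UCB-type guarantee of order $\log T/\Delta$ on this instance set.

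## 4 TRUTHFUL BANDIT MECHANISMS

We first identify the ratios for which sublinear regret is possible, and give a mechanism that learns each of them. We then treat ratios that an oracle guarantees on all instances.

### 4.1 Attainable Approximation Ratios

A *rule* $\pi$ assigns a distribution over shortlists to each $\mathbf b\in[0,V]^n$. We write $q_i(\pi,\mathbf b;D)$ and $R_D(\pi,\mathbf b)$ for the corresponding averages.

**Definition 4.** A rule is *$D$-monotone* if each $q_i(\pi,\mathbf b;D)$ is non-decreasing in $b_i$. A ratio $\alpha\in(0,1]$ is *attainable* on $\mathcal D\times\mathcal B$ if every $D\in\mathcal D$ has a $D$-monotone rule $\pi_D$ with $R_D(\pi_D,\mathbf b)\ge\alpha\,\mathrm{OPT}_D(\mathbf b)$ for all $\mathbf b\in\mathcal B$.

The ratio of any truthful oracle is attainable. In particular, $\alpha=1$ is attainable on the instance set of Theorem 1.

**Proposition 2.** If $\alpha$ is not attainable, there is $\gamma>0$ such that every stochastically truthful mechanism has $Reg^\alpha(T)\ge\gamma T$ on some instance of the set. This holds even if the mechanism knows $D$.

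*Proof.* Fix $D\in\mathcal D$ with no suitable rule. The rules form a compact space in the product topology. For each $\gamma>0$, consider the $D$-monotone rules with $R_D(\pi,\mathbf b)\ge\alpha\mathrm{OPT}_D(\mathbf b)-\gamma$ on $\mathcal B$. These nested closed sets have empty intersection, so one of them is empty.

The *time average* of a mechanism is the distribution of its shortlist in a uniformly random round under $D$. By (1) and Lemma 1(a), the time average of a stochastically truthful mechanism is $D$-monotone. It must therefore fall short by at least $\gamma$ at some $\mathbf b\in\mathcal B$. □

### 4.2 $\tilde O(n^{1/3}T^{2/3})$ Mechanism

A rule that is monotone for an estimate of $D$ need not be monotone for $D$, let alone on every table. We therefore use the rule to promise each bidder a number of impressions, and deliver exactly that number whatever the CTRs are.

Let $B=k(n\log2n)^{1/3}T^{2/3}$. If $T\le4B$, the mechanism always selects the empty shortlist. Otherwise it runs Algorithm 1, whose selections we take to be measurable.

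**Algorithm 1: Exploration followed by quotas**

1. Split the bidders into $\lceil n/k\rceil$ fixed groups of size at most $k$. Shortlist each group $m=\lceil k^2(T/n)^{2/3}(\log2n)^{1/3}\rceil$ times. Let $\hat D$ be the vector of empirical distributions and $T'$ the number of remaining rounds.
2. Write $d(D,D')$ for the largest sup-norm distance between corresponding CDFs. Without using the bids, choose $D'\in\mathcal D$ that minimizes $d(D',\hat D)$ to within $1/T$. Set $\pi=\pi_{D'}$.
3. By Carathéodory's theorem, replace $\pi(\mathbf b)$ by a distribution $p$ on at most $n+2$ shortlists with the same winning probabilities and reward under $D'$. Set
$$Q_i=\lfloor T'q_i(\pi,\mathbf b;D')\rfloor,\qquad Q_{K,i}=\lfloor T'p_K\,q_i(K,\mathbf b;D')\rfloor.$$
4. Run one block for each $K$ in the support of $p$. In each round, shortlist those $i\in K$ who have won fewer than $Q_{K,i}$ times in this block. End the block when none remain.
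5. For each $i$, shortlist $\{i\}$ for $Q_i-\sum_KQ_{K,i}$ rounds. Leave any remaining rounds empty. Charge the payments of Lemma 1(b).

**Theorem 2.** If $\alpha$ is attainable on $\mathcal D\times\mathcal B$, this deterministic mechanism is ex-post truthful and ex-post IR, with non-negative payments. On every instance of the set,
$$Reg^\alpha(T)=O\big(kV(n\log2n)^{1/3}T^{2/3}\big).$$

The analysis uses two lemmas. The first is proved in Appendix A.

**Lemma 3.** If $d(D,D')\le\lambda$, then for every $K$ and $\mathbf b$,
$$|R_D(K,\mathbf b)-R_{D'}(K,\mathbf b)|\le kV\lambda,\qquad\sum_i\big(q_i(K,\mathbf b;D)-q_i(K,\mathbf b;D')\big)^+\le k\lambda.$$

**Lemma 4.** For any $D'$, rule $\pi$ and horizon $T'$, Steps 3–5 fit in $T'$ rounds and give bidder $i$ exactly $Q_i$ impressions on every table. If the CTRs are drawn from $D$ with $d(D,D')\le\lambda$, the expected total reward of these steps is at least
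$$T'R_{D'}(\pi,\mathbf b)-V\big(2k^2\lambda T'+2\sqrt{k^3nT'}+6k^2n\big).$$

*Proof.* Each nonempty shortlist has exactly one winner. The block of $K$ therefore lasts exactly $\ell_K=\sum_iQ_{K,i}$ rounds and fills all its quotas. Since $\sum_KQ_{K,i}\le Q_i$ and $\sum_iQ_i\le T'$, the first claim follows.

Fix a nonempty $K$, and note that $T'p_K-k\le\ell_K\le T'p_K$. In each round of its block, call the bidder who would win within the whole of $K$ the *virtual winner*. Call the round *bad* if her quota is already full. In every other round she wins, so no reward is lost.

Let $W_i$ count the virtual wins of $i$ in the block. Order $K$ as $i_1,i_2,\dots$ by the times at which the quotas fill, and put $E_s=\{i_1,\dots,i_s\}$. Whenever a member of $E_s$ actually wins, the virtual winner is either that member or someone whose quota filled earlier. In both cases the virtual winner belongs to $E_s$.

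By the time the quota of $i_s$ fills, $E_s$ has thus had at least $\sum_{i\in E_s}Q_{K,i}$ virtual wins. At most $\sum_{i\in E_s}(W_i-Q_{K,i})$ of its virtual wins remain, and this bounds the number of bad rounds with virtual winner $i_s$. Summing over $s$,

$$\#\{\text{bad rounds}\}\le k\sum_{i\in K}(W_i-Q_{K,i})^+.$$

Write $q_i$ and $q_i'$ for the winning probabilities within $K$ under $D$ and $D'$. The variable $W_i$ is binomial with parameters $\ell_K$ and $q_i$. By Cauchy–Schwarz and Lemma 3,

$$\mathbb E\sum_{i\in K}(W_i-Q_{K,i})^+\le\sum_{i\in K}\Big(\sqrt{\ell_Kq_i}+T'p_K(q_i-q_i')^++1\Big)\le\sqrt{kT'p_K}+k\lambda T'p_K+k.$$

Each bad round loses at most $V$. Also,
$$\ell_KR_D(K,\mathbf b)\ge T'p_K\big(R_{D'}(K,\mathbf b)-kV\lambda\big)-kV.$$
Sum over the at most $3n$ blocks, using $\sum_K\sqrt{p_K}\le\sqrt{3n}$. □

*Proof of Theorem 2.* The case $T\le4B$ is immediate. Otherwise $T\ge k^3n$, and exploration lasts $m\lceil n/k\rceil\le4B<T$ rounds.

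Fix a table. The exploration shortlists, the observations made there, and hence $D'$ and $\pi$, do not depend on the bids. By Lemma 4, $X_i$ equals $i$'s number of exploration wins plus $\lfloor T'q_i(\pi,\mathbf b;D')\rfloor$. Both terms are non-decreasing in $b_i$, and the exploration data determine them at every counterfactual bid. The payments of Lemma 1(b) can therefore be computed, and they have the stated properties.

For the regret, we use the Dvoretzky–Kiefer–Wolfowitz inequality [13]. It says that the empirical CDF of $m$ samples has sup-norm error above $x$ with probability at most $2e^{-2mx^2}$. A union bound and integration give $\mathbb E\,d(D,\hat D)=O(\sqrt{\log(2n)/m})$.

Put $\lambda=d(D,D')\le2d(D,\hat D)+1/T$. By attainability and Lemma 3, $R_{D'}(\pi,\mathbf b)\ge\alpha\mathrm{OPT}_D(\mathbf b)-kV\lambda$. Applying Lemma 4 conditionally on the exploration data,

$$Reg^\alpha(T)\le V\big(4B+3k^2T\,\mathbb E\lambda+2\sqrt{k^3nT}+6k^2n\big)=O(VB).$$

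The last step uses the choice of $m$ and $T\ge k^3n$. □

The two theorems also determine a minimax rate that needs no assumption about oracles or CTR distributions. For a finitely supported prior $\nu$ on value vectors, define the second-best reward

$$\mathrm{SB}_D(\nu)=\max_{\pi\ D\text{-monotone}}\ \mathbb E_{\mathbf b\sim\nu}R_D(\pi,\mathbf b).$$

The maximum exists by compactness. By time averaging, no stochastically truthful mechanism has expected total reward above $T\cdot\mathrm{SB}_D(\nu)$, even if it knows $D$.

**Corollary 1.** Fix $k\ge2$, and let $T\ge n\ge k+2$.

1. For every known, finitely supported $\nu$, a deterministic ex-post truthful and IR mechanism has expected total reward at least $T\cdot\mathrm{SB}_D(\nu)-O(V(n\log n)^{1/3}T^{2/3})$ for all $D$.
2. For some product prior $\nu$ on four value vectors, every randomized stochastically truthful mechanism falls short of $T\cdot\mathrm{SB}_D(\nu)$ by $\Omega(Vn^{1/3}T^{2/3})$ for some $D$.

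*Proof.* For the second part, take $\nu$ uniform on the set $\mathcal B$ of Theorem 1. For $D\in\mathcal D$ we have $\mathrm{SB}_D(\nu)=\mathbb E_\nu\mathrm{OPT}_D$. The shortfall is therefore at least a quarter of the regret at any one bid vector.

For the first part, run Algorithm 1 with $D'=\hat D$ and with $\pi$ a maximizer for $\mathrm{SB}_{\hat D}(\nu)$. The proof of Theorem 2 applies once we show that
$$\mathrm{SB}_{\hat D}(\nu)\ge\mathrm{SB}_D(\nu)-2k^2V\,d(D,\hat D).$$
To see this, build the quotas from $D$ and its maximizing rule, and run Steps 3–5 on CTRs drawn from $\hat D$. The quotas are monotone and are met exactly, so the time average is $\hat D$-monotone. Apply Lemma 4 and let the horizon tend to infinity. □

### 4.3 Bounded-regret Mechanism

We now explain why the lower bound cannot be proved for a fixed $\alpha<1$ that an oracle guarantees everywhere.

**Theorem 3.** Suppose that a truthful oracle has ratio $\alpha\in(0,1)$ for all $D$ and all $\mathbf b\in[0,V]^n$. Then there is a list of $J$ truthful oracles whose average reward is at least $(\alpha+1/J)\,\mathrm{OPT}_D(\mathbf b)$ on every instance. The integer $J$ depends only on $n$, $k$ and $\alpha$.

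Most oracles on the list call the given one on a perturbed input. The rest select the $k$ bidders with the largest *best-of-$k$ score* of Kleinberg and Raghu [11],

$$\psi_j=\frac{b_j}{k}\,\mathbb E\big[\text{maximum of }k\text{ independent draws from }D_j\big].$$

With fixed tie-breaking, this scoring oracle is stable. Put $\mu_j=b_j\mathbb Ec_j$, and write $w(K)=\sum_{j\in K}w_j$ for any vector $w$. Then

$$\mu_j/k\le\psi_j\le\mu_j,\qquad\psi(K)\le R(K)\quad\text{for }|K|\le k.\tag{4}$$

The last inequality is the integral of the AM–GM bound $1-\prod_{j\in K}F_j\ge\frac1k\sum_{j\in K}(1-F_j^k)$, where $F_j$ is the CDF of $b_jc_j$.

The next lemma, proved in Appendix A, will show that the scoring oracle does well whenever no perturbation helps.

**Lemma 5.** There is $\zeta=\zeta(k,\alpha)>0$ with the following property. Let $|S|\le k$ and $R(S)=1$. Suppose that for every $w\in\prod_{j\in S}[0,\mu_j]$, some $A\subseteq S$ satisfies
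$$R(A)\le\alpha+\zeta\quad\text{and}\quad w(A)\ge\alpha w(S)-\zeta.$$
Then $\psi(S)\ge\alpha+\beta$, where $\beta=(1-\alpha)/(2k)$.

*Proof of Theorem 3.* Choose an integer $M\ge2(n+1)/\zeta$. Let
$$\Theta=\{0,1/M,\dots,1\}^n,\qquad L=2^n+1,\qquad N=(n+1)L|\Theta|.$$
Choose integers $W\ge(N+1)/\beta$ and $\Lambda\ge\max\{2/\zeta,\ N+W+1\}$.

For $\eta\in\{\Lambda^{-2},\Lambda^{-4},\dots,\Lambda^{-2L}\}$ and $\theta\in\Theta$, put $\tau=\eta/(2n^2M)$. Define $D^{\eta,\theta}$ by independently replacing each $c_j$ with $1$ with probability $\tau\eta\theta_j\mathbb Ec_j$ (a *jump*), and with $\tau c_j$ otherwise. This transformation ignores the bids, so calling the given oracle on $D^{\eta,\theta}$ defines a truthful oracle. The list contains $1/\eta$ copies of each such oracle and $W$ copies of the scoring oracle. Let $J$ be its length.

Fix an instance with positive optimum, and choose units so that $\mathrm{OPT}=1$. In particular, $\mu_j\le1$ for all $j$. Let $S$ be an optimal shortlist and put $s(K)=R(K)-\alpha$. It suffices to show that the values of $s$ along the list sum to at least $1$.

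Let $f(K)=R(K)+\eta\sum_{j\in K}\theta_j\mu_j\le n+1$. Then

$$(1-n\tau)f(K)\le R_{D^{\eta,\theta}}(K)/\tau\le f(K).$$

The upper bound replaces a maximum by a sum over jumps. The lower bound keeps only the events with no jump or exactly one jump in $K$. By the approximation guarantee, the set $K$ returned for $(\eta,\theta)$ satisfies $f(K)\ge\alpha f(S)-\eta/M$. Equivalently,

$$\frac{s(K)}{\eta}\ge\alpha\sum_{j\in S}\theta_j\mu_j-\sum_{j\in K}\theta_j\mu_j-\frac1M.\tag{5}$$

The copies of each perturbed oracle therefore contribute at least $-(n+1)$ to the sum, and any collection of these groups contributes at least $-N$. The copies of the scoring oracle contribute at least $-W$.

The $L$ intervals $(\eta/\Lambda,\Lambda\eta]$ are disjoint, and $s$ takes at most $2^n$ values. Fix $\eta$ whose interval contains none of them.

*Case 1: some $\theta$ returns a set with $s(K)>\Lambda\eta$.* The sum is then at least $\Lambda-N-W\ge1$.

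*Case 2: every $\theta$ returns a set with $s(K)\le\eta/\Lambda$.* Given $w$ as in Lemma 5, choose $\theta$ supported on $S$ with $w_j-1/M\le\theta_j\mu_j\le w_j$. Let $K$ be the returned set and $A=K\cap S$. Then $R(A)\le R(K)\le\alpha+\zeta$, and (5) gives
$$w(A)\ge\alpha w(S)-\frac{n+1}{M}-\frac1\Lambda\ge\alpha w(S)-\zeta.$$
By Lemma 5 and (4), the scoring oracle has reward at least $\psi(S)\ge\alpha+\beta$. The sum is at least $W\beta-N\ge1$. □

The extra reward pays for exploration. Put $\delta=1/J$.

**Algorithm 2: Cycling through the improved oracles**

In cycle $s=1,2,\dots$, until the horizon is reached:

1. Shortlist each bidder alone for one round, free of charge. Form $\hat D$ from the $s$ observations per bidder made in such rounds.
2. Run each oracle of Theorem 3 on $(\hat D,\mathbf b)$ for $2n$ rounds, with its own payments.

**Theorem 4.** Under the assumption of Theorem 3, Algorithm 2 is deterministic, ex-post truthful and ex-post IR. It satisfies $Reg^\alpha(T)\le C(n,\alpha)V$ on every instance and for every $T$.

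The proof is in Appendix A. The constant $C(n,\alpha)$ is very large, and the theorem concerns only the dependence on $T$.

## 5 RELATED WORKS

**Two-stage Advertising Systems.** Goel et al. [8] characterized truthful first stages for a single auction. They gave a constant-factor approximation and proved a constant gap from the optimum. Li et al. [12], the closest work, introduced the repeated model. Their linear lower bound holds for known distributions and uses a competitor that takes impressions away after a bid increase. Our construction uses the same effect, but a mechanism that knows $D$ can avoid it entirely. Algorithm 1 keeps their separation of exploration from exploitation. It weakens the requirement on the oracle and improves $n^{2/3}$ to $(n\log n)^{1/3}$.

**Truthful Bandit Mechanisms.** Babaioff et al. [2] proved $T^{2/3}$ welfare lower bounds for deterministic and, under mild assumptions, universally truthful mechanisms. Devanur and Kakade [7] proved such a bound for revenue. Kandasamy et al. [10] proved one for a regret notion that includes errors in prices. Chen et al. [6] obtained a trade-off between regret and incentives for mechanisms that freeze their price estimates. All of these bounds rest on the difficulty of determining payments.

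For welfare in one-stage pay-per-click auctions, randomized truthful mechanisms achieve $\tilde O(\sqrt T)$ regret with stochastic clicks [1], and also with adversarial clicks [9]. Theorem 1 uses only approximate monotonicity of the expected allocation, so the payment techniques of [1] cannot evade it. We know of no earlier bound of this kind for single-parameter stochastic bandit mechanisms.

**Bandits and Approximation Regret.** Without incentives, the present problem has $\tilde O(\sqrt T)$ regret [5]. The balance between $\epsilon T$ and $1/\epsilon^2$ in Lemma 2 is familiar from partial monitoring [4]. Here the incentive constraint creates the need for the costly observations. Quinn and Aggarwal [15] show, for a broad class of combinatorial bandits without incentives, that regret is bounded at ratios strictly below an achievable one. Theorem 4 uses this known principle. The new step is Theorem 3, which finds the necessary slack in every oracle.

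**Quotas.** Jackson and Sonnenschein [16] use quotas on reports to link repeated decisions and relax incentive constraints. Our quotas constrain the allocation instead, and they turn monotonicity in expectation into monotonicity on every table.

## 6 CONCLUSION

With per-impression utilities and a fixed shortlist size $k\ge2$, competing with the best truthful two-stage auction under a finitely supported prior costs $\tilde\Theta(n^{1/3}T^{2/3})$ in the worst case. Randomization does not improve this rate, and ex-post truthfulness does not worsen it.

Our lower bound uses a finite set of bid vectors with an exact tie, and the ratio $\alpha=1$. We have not proved it for a fixed $\alpha<1$, or for ratios that are attainable on all of $[0,V]^n$. Like the impossibility result of [12], it also relies on utilities that count impressions: expected *clicks* are always monotone under a welfare-maximizing shortlist. The optimal dependence on $k$ and the largest ratio attainable on all instances remain open.

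## A PROOFS

*Proof of Lemma 3.* The CDF of $\max_{j\in K}b_jc_j$ is a product of at most $k$ CDFs, so it changes by at most $k\lambda$. Integrating over $[0,V]$ gives the first bound.

For the second, replace the distributions one at a time. Given the other CTRs, bidder $j$ wins when $c_j$ lies in an upper interval, and one fixed other bidder wins otherwise. The probability of that interval changes by at most $\lambda$. Each of the at most $k$ replacements thus moves the distribution of the winner by at most $\lambda$ in total variation. □

*Proof of Lemma 5.* Let $\kappa\in(0,1/2]$ and $\zeta=\kappa^2$. Below, $o(1)$ tends to zero with $\kappa$, at a rate depending only on $k$ and $\alpha$.

For $E\subseteq S$, let $N_E(x)$ count the members of $E$ with $b_jc_j>x$, and let $g_E(x)=\Pr[N_E(x)>0]$. Then $R(E)=\int_0^\infty g_E$. Define the Shapley shares

$$\sigma_j=\int_0^\infty\mathbb E\Big[\frac{\mathbb I\{b_jc_j>x\}}{N_S(x)}\Big]dx,$$

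with $0/0=0$. They satisfy $0\le\sigma_j\le\mu_j$ and $\sigma(S)=1$.

Apply the hypothesis to $w=(1-\kappa)\sigma+\kappa\psi$. Let $A$ be the resulting set and $A'=S\setminus A$. Then

$$(1-\kappa)(\sigma(A)-\alpha)+\kappa(\psi(A)-\alpha\psi(S))\ge-\kappa^2.\tag{6}$$

Put $\omega=\int g_Ag_{A'}$. By independence,

$$R(A)-\sigma(A)=\int_0^\infty\mathbb E\Big[\mathbb I\{N_A>0\}\frac{N_{A'}}{N_S}\Big]dx\ge\frac\omega k.\tag{7}$$

Since $\psi(A)\le1$, (6) gives $\sigma(A)\ge\alpha-3\kappa$. Also $\sigma(A)\le R(A)\le\alpha+\kappa^2$. Using (6), (7) and subadditivity of $R$, we obtain

$$R(A)\ge\alpha-3\kappa,\quad R(A')\ge1-\alpha-\kappa^2,\quad\omega\le4k\kappa,\quad\psi(A)\ge\alpha\psi(S)-2\kappa.\tag{8}$$

Let $t=\min\{\int g_A^2,\int g_{A'}^2\}$. Each $g\in\{g_A,g_{A'}\}$ is non-increasing, is at most $1$, and has integral at most $1$. Hence $t\le\int g^2\le t/2+g(t/2)$. Both functions are therefore at least $t/2$ on $[0,t/2]$. This gives $\omega\ge t^3/8$, so $t=o(1)$.

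Let $E\in\{A,A'\}$ attain the minimum $t$. We have $1-(1-y)^k\ge ky-k^2y^2/2$ for $y\in[0,1]$, and $g_{\{j\}}\le g_E$ for $j\in E$. Thus
$$\psi(E)\ge\mu(E)-k^2t/2\ge R(E)-o(1).$$

If $E=A$, then (4) and (8) give
$$\psi(S)\ge R(A)+\frac{R(A')}{k}-o(1)\ge\alpha+\frac{1-\alpha}{k}-o(1).$$

If $E=A'$, then (8) gives
$$(1-\alpha)\psi(S)\ge\psi(A')-2\kappa\ge1-\alpha-o(1),$$
so $\psi(S)\ge1-o(1)$. In both cases a sufficiently small $\kappa$ proves the lemma. □

*Proof of Theorem 4.* On a fixed table, the oracle used in each round and its input $\hat D$ do not depend on the bids. Every round is truthful and IR, and utilities add over rounds. This gives the incentive properties.

For the regret, assume $\mathrm{OPT}=\mathrm{OPT}_D(\mathbf b)>0$. A cycle has length $\ell=n(2J+1)$. Call cycle $s$ *good* if $|R_{\hat D}(K)-R_D(K)|\le\delta\,\mathrm{OPT}/4$ for all shortlists $K$. In a good cycle, Theorem 3 applied to $\hat D$ shows that the oracles have average true reward at least

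$$\big((\alpha+\delta)(1-\delta/4)-\delta/4\big)\mathrm{OPT}\ge(\alpha+\delta/2)\,\mathrm{OPT},$$

where we used $\alpha+\delta\le1$. The cycle then earns at least $2nJ(\alpha+\delta/2)\mathrm{OPT}\ge\alpha\ell\,\mathrm{OPT}$, so it contributes no positive regret.

It remains to bound the probability that a cycle is not good. Permute the $s$ samples of each bidder separately, and average $\max_{j\in K}b_jc_j$ over the $s$ resulting columns. For fixed permutations, this is a mean of $s$ independent variables in $[0,V]$, each with expectation $R_D(K)$ and variance at most $V\cdot\mathrm{OPT}$. Its average over all permutations is $R_{\hat D}(K)$.

By Jensen's inequality, $R_{\hat D}(K)$ obeys the same bound on its moment generating function as such a mean, an argument due to Hoeffding [3]. Bernstein's inequality and a union bound over $K$ now give

$$\Pr[\text{cycle }s\text{ is not good}]\le2^{n+1}\exp\Big(-\frac{s\delta^2\,\mathrm{OPT}}{48V}\Big).$$

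Every cycle, including a final incomplete one, has regret at most $\ell\cdot\mathrm{OPT}$. Using $\sum_{s\ge1}e^{-sx}\le1/x$,

$$Reg^\alpha(T)\le\ell V+\ell\cdot\mathrm{OPT}\cdot2^{n+1}\cdot\frac{48V}{\delta^2\,\mathrm{OPT}}=\ell\big(1+48\cdot2^{n+1}J^2\big)V.$$

Taking the maximum of this coefficient over $k\le n$ gives $C(n,\alpha)$. □
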